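\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fn}[1]{\lVert#1\rVert_F}
\newcommand{\opn}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\nun}[1]{\lVert#1\rVert_{\mathrm{nuc}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathit{Regret}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Robust Regret and an Oracle Barrier for\\ Generalized Low-Rank Matrix Bandit Problems}
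\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized low-rank matrix bandit has matrix-valued arms, and its mean rewards depend on an unknown $d\times d$ matrix of rank $r$. The model has about $dr$ parameters, yet the known regret for general arm sets is $d^{3/2}\sqrt{rT}$, a rate conjectured to be optimal. We study this gap for fixed arm sets that admit an exploration distribution, and we measure it by one condition number $\Xi$. We first propose the G-ESTC framework, which completes the block of the parameter that earlier methods penalize or drop. At polynomially long horizons its regret is $\tilde O(dr\sqrt{(1+\Xi)T}+\epsilon\sqrt{dr}\,T)$, where $\epsilon$ is an unknown small bound on adversarial perturbations of the rewards. For $\epsilon=0$ this gives the optimal rate $dr\sqrt T$ on all well-conditioned problems in the operator-norm normalization, where the previous bound was $d^{5/4}r\sqrt T$. We then show that, for $r\ll d$, no algorithm with the same second term can improve the first by more than logarithmic factors, in any of the problem parameters. In particular, the conjectured rate $d^{3/2}\sqrt{rT}$ is the optimal one for such robust algorithms. Finally, without perturbations, we prove that an algorithm making polynomially many calls to a linear optimization oracle has regret $\tilde\Omega(d^{4/3}r^{2/3}\sqrt T)$ in the standard normalization. This last bound uses no complexity assumption.
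\end{abstract}

\section{Introduction}

Bandit algorithms with structured rewards are used when there are too many actions to try one by one. If an action pairs two objects, such as a user and an item, its features form a matrix, and it is natural to ask the unknown coefficient matrix to have low rank. The hope is that the regret will then scale with the degrees of freedom of that matrix and not with the number of its entries.

We consider the generalized low-rank matrix bandit of \cite{lu}. In each round the agent pulls $X_t$ from a set $\X\subset\R^{d_1\times d_2}$ and observes a noisy value of $\mu(\inp{X_t}{\Theta^*})$, where $\mu$ is a known inverse link and $\Theta^*$ has rank $r$. Write $d=\max\{d_1,d_2\}$. Counting parameters suggests regret $dr\sqrt T$. The upper bound of \cite{lu} is $d^{3/2}\sqrt{rT}$, by an intractable algorithm, and both \cite{jun} and \cite{lu} conjectured a matching lower bound.

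Our starting point is the work of Kang, Hsieh and Lee \cite{kang}. Following \cite{jun}, they estimate the singular subspaces from random exploration. In the estimated bases one large block of $\Theta^*$ is nearly zero. Their G-ESTT penalizes this block and has regret $\tilde O(\sqrt{dMrT}/D)$, where $M$ measures the quality of the exploration and $D$ is the smallest nonzero singular value. Their G-ESTS drops the block and runs a \emph{misspecified} bandit algorithm in dimension $k\asymp dr$, which pays $\epsilon\sqrt k\,T$ for model errors of size $\epsilon$. This costs a further factor $(dr)^{1/4}$. Their fastest implementation uses Thompson sampling, which needs only linear optimization over the arms.

These algorithms raise three questions. Can the problem be reduced to dimension $k$ without loss? Are $M$, $D$ and the exponent $3/2$ necessary for an algorithm that tolerates model errors as well as a $k$-dimensional linear bandit does? Can linear optimization suffice for the rate $dr\sqrt T$? Our answers are stated in terms of a condition number $\Xi$, defined in Eqn.~\eqref{eq:xi}.
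\textbf{1)} We propose G-ESTC, which fits only $k$ parameters to the rounds outside exploration and has regret $\tilde O(dr\sqrt{(1+\Xi)T}+\epsilon\sqrt{dr}\,T)$ without knowing $\epsilon$. Like G-ESTT, it solves one upper-confidence maximization per round. It improves the known bounds even at $\epsilon=0$ (Table~\ref{tab}).
\textbf{2)} We prove that $dr\sqrt{\Xi T}$ is, up to logarithms, the best first term that can accompany $\tilde O(\epsilon\sqrt{dr}\,T)$. This holds jointly in all the problem parameters and with unlimited computation. It proves the conjectured lower bound, for matrix arms, within the class of robust algorithms.
\textbf{3)} For $\epsilon=0$ we prove that polynomially many calls to a linear optimization oracle force regret $\tilde\Omega(dr\sqrt T\min\{\Xi^{1/3},d/r\})$.

We do not determine the minimax regret of unrestricted algorithms when $\epsilon=0$ and $\Xi$ is large.

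\begin{table}[t]
\centering\small
\caption{Regret divided by $\sqrt T$ at long horizons, up to logarithms. The two normalizations are defined in Section~\ref{sec:pre}. The first five rows are upper bounds at $\epsilon=0$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
& Frobenius ($\Xi\asymp d/r$) & Operator ($\Xi\asymp1$)\\
\midrule
Covering method \cite{lu} (intractable) & $d^{3/2}r^{1/2}$ & $d^{3/2}r^{1/2}$\\
G-ESTT \cite{kang} & $d^{3/2}r$ & \\
G-ESTS \cite{kang} & $d^{7/4}r^{5/4}$ & \\
LPA-ESTR \cite{jang24} & & $d^{5/4}r$\\
G-ESTC (Theorem~\ref{thm:upper}) & $d^{3/2}r^{1/2}$ & $dr$\\
\midrule
Lower bound, robust algorithms (Corollary~\ref{cor:robust}) & $d^{3/2}r^{1/2}$ & $dr$\\
Lower bound, linear oracle (Theorem~\ref{thm:oracle}) & $d^{4/3}r^{2/3}$ & $dr$\\
Lower bound, all algorithms (Proposition~\ref{prop:basic}) & $dr$ & $dr$\\
\bottomrule
\end{tabular}
\end{table}

\smallskip\noindent\textbf{Notations:} The operator, Frobenius and nuclear norms are $\opn\cdot$, $\fn\cdot$ and $\nun\cdot$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\norm x_\Gamma^2=x^\top\Gamma x$. We write $X\otimes X$ for $\mathrm{vec}(X)\mathrm{vec}(X)^\top$ and $\oplus$ for the block-diagonal sum. The constants $C$ and $c$ may change between lines. In the upper bound they depend only on the noise level and the link, and in the lower bounds they are universal.

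\section{Related Work}

Besides the papers above, \cite{jang21} removed the factor $\sqrt r$ for rank-one arms, and \cite{jang24} optimized the exploration design for arms of bounded operator norm. On Euclidean balls, adaptive methods of power-iteration type attain a linear dependence on $d$ \cite{huang,lh}. So a $d^{3/2}$ lower bound has to defeat such methods, and our constructions are built to do so. Recent work treats bandit PCA \cite{bos}, several objectives \cite{xue}, and unknown links with randomly drawn arms \cite{liu}.

For linear bandits in dimension $k$, the term $\epsilon\sqrt k\,T$ is attainable and unavoidable \cite{du,lsw}. The sparse case is studied in \cite{dong}. Our perturbations may depend on the history, as in the literature on corruption \cite{wdz}.

Several tools are borrowed. Completion by a Schur complement appears in \cite{ccz}, and removing bias by sample splitting is standard \cite{cherno}. Freezing the mean of an upper-confidence rule during a batch comes from \cite{dkb}, and our safeguard is a simple regret test of the kind used in \cite{wdz}. An adversary who returns the answer that the learner expects is familiar from statistical queries \cite{kearns}. Lower bounds against optimization oracles appear in \cite{hk}, and bounds on the growth of overlap with a planted direction appear in \cite{ser,lh}.

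\section{Preliminaries}\label{sec:pre}

The arm set $\X$ is fixed and compact. In round $t\le T$ the agent pulls $X_t\in\X$ and observes
\[
y_t=\mu(\inp{X_t}{\Theta^*})+\zeta_t+\eta_t,\qquad |\zeta_t|\le\epsilon .
\]
Given the past and $X_t$, the noise $\eta_t$ is centered and $\sigma_0$-sub-Gaussian. The perturbation $\zeta_t$ may depend on $\Theta^*$, the past and $X_t$. The usual model is $\epsilon=0$. With $\mu^*=\max_{X\in\X}\mu(\inp X{\Theta^*})$, the regret is
\[
\Reg_T=\sum_{t\le T}\big(\mu^*-\mu(\inp{X_t}{\Theta^*})\big).
\]

\begin{assumption}\label{as:explore}
There is a known distribution $\mathcal D$ on $\X$ such that $\E_{\mathcal D}\inp XZ^2\ge\fn Z^2/M$ for all $Z$.
\end{assumption}

\begin{assumption}\label{as:bound}
The matrix $\Theta^*$ has rank $r$ and $\sigma_r(\Theta^*)\ge D$. Every arm satisfies $|\inp X{\Theta^*}|\le S$ and $\frac1r\sum_{i\le r}\sigma_i(X)^2\le\omega^2$.
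\end{assumption}

\begin{assumption}\label{as:link}
The derivative $\mu'$ is Lipschitz and $0<c_\mu\le\mu'\le k_\mu$.
\end{assumption}

The numbers $r,M,D,S,\omega$ are known. Assumption~\ref{as:link} only matters on $[-S,S]$, since $\mu$ can be extended linearly. Assumption~\ref{as:explore} needs no density. It follows from the score condition of \cite{kang} when the entries are independent: for the score $\mathsf s$, Stein's identity gives $\fn Z^2=\E[\inp XZ\inp{\mathsf s(X)}Z]$, and one applies Cauchy--Schwarz.

\begin{definition}
The \emph{condition number} of the problem and the associated rate are
\begin{equation}\label{eq:xi}
\Xi=\frac{\omega MS}{drD},\qquad R_*=dr\sqrt{\Xi T}=\sqrt{\frac{dr\,\omega MS\,T}{D}}.
\end{equation}
\end{definition}

Two normalizations are common. In the \emph{Frobenius normalization} of \cite{lu,kang}, we have $\fn X,\fn{\Theta^*}\le1$, $M\asymp d^2$ and $D\asymp r^{-1/2}$. Then $S=1$, $\omega=r^{-1/2}$ and $\Xi\asymp d/r$. In the \emph{operator normalization}, which is the well-conditioned case of \cite{jang24}, we have $\opn X\le1$, $M\asymp d$ and $\nun{\Theta^*}\asymp rD$. Then $\omega=1$, $S\asymp rD$ and $\Xi\asymp1$. Neither normalization asks for any symmetry or curvature of $\X$.

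For a failure probability $\delta$ we write
\[
\iota=\log(T/\delta),\qquad G=dr(1+\Xi),\qquad P=d+M+\omega+S+D^{-1}+\iota .
\]
Statements about expected regret use $\delta=1/T$. The assumptions imply $\fn X^2\le\omega^2\min\{d_1,d_2\}$, $M\ge d/\omega^2$ and $D\le S\sqrt M$. Hence all the parameters and their reciprocals are at most $P^{O(1)}$.

\section{Main Results}

We first present Generalized Explore Subspace Then Complete (G-ESTC) in Algorithm~\ref{alg}, and then turn to the lower bounds. The constants $C_0,C_1,C_2$ of the algorithm are fixed in the proofs.

\begin{algorithm}[t]
\caption{Generalized Explore Subspace Then Complete (G-ESTC)}\label{alg}
\begin{algorithmic}[1]
\State Set $n_0=\lceil P^{C_0}\rceil$, $b=C_1\iota\sqrt G$, $\lambda_0=\omega^2d$ and $\widehat\Theta_0=0$.
\For{epochs $j=1,2,\dots$, subject to the safeguard of Section~\ref{sec:overall},}
\State Set $n=n_j=2^jn_0$ and $m=\lceil\sqrt{drGn}/S\rceil$.
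\Statex \hspace{\algorithmicindent}\textbf{Stage 1: Subspace Exploration}
\State Compute a pilot $\Theta^{(1)}$ from $m$ pulls. Its SVD defines the blocks and the map $\phi$.
\Statex \hspace{\algorithmicindent}\textbf{Stage 2: Low Dimensional Bandit}
\State Set $\Gamma_0=\lambda_0I_k$.
\For{$t=1,\dots,n$}
\State Pull $X_t\in\arg\max_{X\in\X}\ \inp X{\widehat\Theta_{j-1}}+16b\norm{\phi(X)}_{\Gamma_{t-1}^{-1}}$ and observe $y_t$.
\State Set $\phi_t=\phi(X_t)$ and $\Gamma_t=\Gamma_{t-1}+\phi_t\phi_t^\top$.
\EndFor
\Statex \hspace{\algorithmicindent}\textbf{Stage 3: Completion}
\State Compute a pilot $\Theta^{(2)}$ and then a pilot $\Theta^{(3)}$, each from $m$ new pulls.
\State Obtain $\widehat N$ from Eqn.~\eqref{eq:complete} and $\hat\theta$ from Eqn.~\eqref{eq:fit}.
\State Let $\widehat\Theta_j$ be the matrix with $\phi(\widehat\Theta_j)=\hat\theta$ and $(\widehat\Theta_j)_{22}=\widehat N$.
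\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Stage 1: Subspace Exploration}

A \emph{pilot} is computed as follows. Draw $X'_1,\dots,X'_m$ from $\mathcal D$, and redraw the list until $\sum_iX'_i\otimes X'_i\succeq mI/(2M)$. This uses no pulls, and each attempt succeeds with probability at least $1/2$ by the matrix Chernoff bound \cite{tropp12}. Then pull these arms and return the solution $\Theta$ of
\begin{equation}\label{eq:pilot}
\sum_{i\le m}\big(\mu(\inp{X'_i}\Theta)-y'_i\big)X'_i=0 .
\end{equation}
This is the first-order condition of a strongly convex problem.

Express every matrix in the singular bases of $\Theta^{(1)}$ and split it after row $r$ and column $r$. Let $\phi(X)\in\R^k$, with $k=(d_1+d_2)r-r^2\le2dr$, list the entries of $X_{11},X_{12},X_{21}$. These are the coordinates kept by G-ESTS.

\subsection{Stages 2 and 3 of G-ESTC}

Since $\Theta^*$ has rank $r$, its remaining block is $\Theta^*_{22}=\Theta^*_{21}(\Theta^*_{11})^{-1}\Theta^*_{12}$. We estimate the three factors from three different pilots:
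\begin{equation}\label{eq:complete}
\widehat N=\Theta^{(3)}_{21}\,\big(\Theta^{(1)}_{11}\big)^{-1}\,\Theta^{(2)}_{12}.
\end{equation}
We set $\widehat N=0$ if the inverse does not exist. Then $\hat\theta$ solves
\begin{equation}\label{eq:fit}
\sum_{t\le n}\Big(\mu\big(\phi_t^\top\theta+\inp{(X_t)_{22}}{\widehat N}\big)-y_t\Big)\phi_t+c_\mu\lambda_0\big(\theta-\phi(\Theta^{(1)})\big)=0 .
\end{equation}

In norm, $\widehat N$ is no more accurate than the zero matrix. Its advantage is that its error is generated after the arms of Stage 2 have been chosen. On those arms the error is therefore smaller by a factor $\sqrt{dr}$.

\begin{theorem}[Bounds for the completion]\label{thm:complete}
Suppose Assumptions~\ref{as:explore}--\ref{as:link} hold, and consider a completed epoch with $\epsilon\le\sqrt{G/n}$. Outside an event of probability $\delta/T^2$, we have $\sqrt{\lambda_0}\,\fn{\Theta^{(1)}-\Theta^*}\le1$ and
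\begin{align}
\sup_{X\in\X}|\inp{X_{22}}{\widehat N-\Theta^*_{22}}|&\le C\iota\sqrt{drG/n},\label{eq:sup}\\
\max_{t\le n}|\inp{(X_t)_{22}}{\widehat N-\Theta^*_{22}}|&\le C\iota\sqrt{G/n}.\label{eq:played}
\end{align}
\end{theorem}

A regression in dimension $k$ amplifies errors in its data by $\sqrt k$. Only the error \eqref{eq:played} enters the data, and after amplification it has the size of \eqref{eq:sup}. This is why the loss suffered by G-ESTS disappears. The proof is in Appendix~\ref{app:complete}.

\subsubsection{Overall regret of G-ESTC}\label{sec:overall}

A safeguard removes the need to know $\epsilon$. Let $\ell_j$ be the total length of epoch $j$, and put
\[
B_j=C_2\big(\iota^{3/2}\sqrt{drGn_j}+Sn_0\big),\qquad
L_j=\frac1{\ell_j}\Big(\sum_{t\text{ in epoch }j}y_t-B_j\Big).
\]
During epoch $j\ge2$, the agent keeps the running sum of $\max_{i<j}L_i-y_t$. If this sum exceeds $2B_j$, it stops learning. For the remaining rounds it cycles through the pulls of the earlier epoch with the largest $L_i$.

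\begin{theorem}[Regret of G-ESTC]\label{thm:upper}
Suppose Assumptions~\ref{as:explore}--\ref{as:link} hold, $T\ge P^C$ and $\epsilon\le P^{-C}$. With probability at least $1-\delta$, G-ESTC satisfies
\[
\Reg_T\le C\iota^{3/2}\Big(dr\sqrt{(1+\Xi)T}+\epsilon\sqrt{dr}\,T\Big).
\]
For $\epsilon=0$ this is $\tilde O(d^{3/2}\sqrt{rT})$ in the Frobenius normalization and $\tilde O(dr\sqrt T)$ in the operator normalization.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Besides the upper-confidence maximization, the algorithm solves four convex problems per epoch and does linear algebra.

\subsection{Lower bounds for robust algorithms}

The lower bounds use the identity link and standard normal noise. We assume throughout that
\begin{equation}\label{eq:range}
d_1=d_2=d,\quad r\ge2,\quad r+\log T\le c_0d,\quad M\ge\frac{64d}{\omega^2},\quad S\ge16\omega rD,\quad T\ge P^C,
\end{equation}
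where $c_0$ is a small universal constant. Both normalizations meet the conditions on $M$ and $S$ with suitable constants. Let $\mathfrak R(T,\epsilon)$ be the minimax expected regret under Assumptions~\ref{as:explore} and~\ref{as:bound}. The algorithm may know $\X$ and $\epsilon$ and may use unlimited computation.

The familiar lower bounds for linear bandits remain valid in this class. We verify this in Appendix~\ref{app:basic} by the standard arguments.

\begin{proposition}\label{prop:basic}
If \eqref{eq:range} holds and $\epsilon\le P^{-C}$, then $\mathfrak R(T,\epsilon)\ge c\big(dr\sqrt T+\epsilon T\sqrt{dr/\log T}\big)$.
\end{proposition}

Our main lower bound shows that very small perturbations cost much more than this.

\begin{theorem}[Regret under perturbations]\label{thm:robust}
If \eqref{eq:range} holds, then for every $\epsilon>0$,
\[
\mathfrak R(T,\epsilon)\ge c\,\min\left\{R_*,\ \sqrt{\frac{R_*\cdot\epsilon\sqrt{dr}\,T}{\log T}},\ \frac{\epsilon dT}{\log T}\right\}.
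\]
\end{theorem}

\begin{corollary}[Optimality of G-ESTC]\label{cor:robust}
Assume \eqref{eq:range}. Let $\epsilon_*=\sqrt{dr\Xi/T}$ and $1\le L\le c\sqrt{d/r}/\log T$. Suppose an algorithm has expected regret at most $R_0+L\epsilon\sqrt{dr}\,T$ on every instance, for every $\epsilon\le\epsilon_*$. Then
\[
R_0\ge\frac{c}{L\log T}\sqrt{\frac{dr\,\omega MS\,T}{D}} .
\]
In the Frobenius normalization this reads $R_0\ge c\,d^{3/2}\sqrt{rT}/(L\log T)$.
\end{corollary}

We call an algorithm \emph{robust} if it has such a guarantee with polylogarithmic $L$. Only perturbations of order $T^{-1/2}$ are involved.

The results also locate a transition at $\epsilon_*$. For $\epsilon_*\le\epsilon\le P^{-C}$, the minimax regret is $\tilde\Theta(\epsilon\sqrt{dr}\,T)$. For $\epsilon<\epsilon_*$, it exceeds $\epsilon\sqrt{dr}\,T$ by a factor $\tilde\Omega(\min\{\sqrt{\epsilon_*/\epsilon},\sqrt{d/r}\})$.

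The hard instance has cheap arms that see only the second-order block $UV^\top$ of the parameter, and expensive arms that see the factors $U$ and $V$. Partial knowledge of one factor makes the cheap arms informative about the other. But this information is carried by a very small deviation of the reward from its predicted value, and the adversary erases that deviation. The proofs are in Appendices~\ref{app:instance} and~\ref{app:robust}.

\subsection{Lower bound for linear optimization oracles}

\begin{definition}
A \emph{$Q$-oracle algorithm} knows $\mathcal D$ and the problem parameters, but not $\X$. It may submit $Q$ matrices $Y$ in total, adaptively, and receives an element of $\arg\max_{X\in\X}\inp XY$ for each. It may pull any arm it has received and any arm in the support of $\mathcal D$. Its other computation is unlimited.
\end{definition}

This class contains greedy and Thompson sampling methods, including G-ESTS with Thompson sampling in its second stage. It does not contain G-ESTT or G-ESTC, whose upper-confidence step is a stronger oracle.

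\begin{theorem}[Regret with a linear oracle]\label{thm:oracle}
Let $\epsilon=0$, and assume \eqref{eq:range} and $\log Q\le c_0d$. For every $Q$-oracle algorithm there is an instance satisfying Assumptions~\ref{as:explore} and~\ref{as:bound} on which
\[
\E\,\Reg_T\ge c\,dr\sqrt{\frac T{\log d}}\ \min\left\{\Xi^{1/3},\ \frac d{r+\log(QT)}\right\}.
\]
\end{theorem}

For $Q$ polynomial in $T$, the bound is $\tilde\Omega(d^{4/3}r^{2/3}\sqrt T)$ in the Frobenius normalization. If $\Xi\ge(d/r)^3$, it is $\tilde\Omega(d^2\sqrt T)$, the rate obtained by ignoring the rank. The proof is in Appendix~\ref{app:oracle}.

\section{Conclusion}

Completing the neglected block from fresh samples reduces a low-rank matrix bandit to a bandit in dimension $O(dr)$. The resulting regret, $dr\sqrt{(1+\Xi)T}$ up to logarithms, is optimal among all algorithms when $\Xi$ is bounded. When $r\ll d$ it is optimal among robust algorithms throughout the range \eqref{eq:range}. When $\Xi$ is polynomially large, linear optimization alone cannot reach $dr\sqrt T$.

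Several questions remain. We have no matching upper bound for Theorem~\ref{thm:oracle}, and we do not know $\mathfrak R(T,\epsilon)$ far below $\epsilon_*$. The adversary in Theorem~\ref{thm:robust} uses the history, so perturbations that are a fixed function of the arm may behave differently. Finally, our upper bound is for a fixed arm set, and we have not optimized the polynomial lower limit on $T$.

\begin{thebibliography}{99}\small
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{bos} M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
\bibitem{ccz} T. Cai, T. T. Cai and A. Zhang. Structured matrix completion with applications to genomic data integration. JASA, 2016.
\bibitem{cherno} V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
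\bibitem{dkb} T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR, 2014.
\bibitem{dong} J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? ICML, 2023.
\bibitem{du} S. Du, S. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
\bibitem{hk} E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem{huang} B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
\bibitem{jang21} K. Jang, K.-S. Jun, S.-Y. Yun and W. Kang. Improved regret bounds of bilinear bandits using action space analysis. ICML, 2021.
\bibitem{jang24} K. Jang, C. Zhang and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. ICML, 2024.
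\bibitem{jun} K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
\bibitem{kang} Y. Kang, C.-J. Hsieh and T. C. M. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. arXiv:2401.07298, 2024.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
\bibitem{lh} T. Lattimore and B. Hao. Bandit phase retrieval. NeurIPS, 2021.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{liu} Z. Liu, Y. Kang and T. C. M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.
\bibitem{lu} Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. AISTATS, 2021.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
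\bibitem{tropp11} J. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.
\bibitem{tropp12} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wdz} C.-Y. Wei, C. Dann and J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
\bibitem{xue} B. Xue, J. Cheng, H. Jing, H. Li and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Useful Lemmas}

The first two lemmas collect standard consequences of net arguments, Chevet's inequality, Gaussian concentration and the Hanson--Wright inequality \cite{versh}. In both, $x\ge1$, and each inequality fails with probability at most $2e^{-x}$.

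\begin{lemma}\label{lem:subg}
Let $E\in\R^N$ be $s$-sub-Gaussian, meaning that $\E e^{\inp vE}\le e^{s^2\norm v_2^2/2}$ for all $v$. Then $|\inp vE|\le Cs\norm v_2\sqrt x$ for a fixed $v$, and $\norm E_2\le Cs\sqrt{N+x}$. If $E$ is a $d_1\times d_2$ matrix, then $\opn E\le Cs\sqrt{d+x}$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $W$ be a centered Gaussian $p\times q$ matrix whose vectorization has covariance at most $I$. For fixed matrices $Y$ of the appropriate sizes,
\begin{gather*}
|\inp YW|\le\fn Y\sqrt{2x},\qquad \fn{YW}\le\fn Y(\sqrt q+\sqrt{2x}),\\
\opn{YW}\le\fn Y+\opn Y(\sqrt q+\sqrt{2x}).
\end{gather*}
If $w$ is a centered Gaussian vector with covariance at most $I$, then $|w^\top Aw-\E\,w^\top Aw|\le Cx\fn A$.
\end{lemma}

We also use that a standard Gaussian $p\times q$ matrix with $q\le p/16$ has all its singular values in $[\sqrt p/2,2\sqrt p]$, with probability at least $1-2e^{-p/32}$.

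\begin{lemma}\label{lem:mart}
Let $H_t$ be predictable $p\times q$ matrices, and let $\xi_t$ be standard normal given the past. For $h,v>0$, the probability that some $t$ satisfies
\[
\Big\|\sum_{s\le t}\xi_sH_s\Big\|_{\mathrm{op}}\ge h\quad\text{and}\quad
\max\Big\{\Big\|\sum_{s\le t}H_sH_s^\top\Big\|_{\mathrm{op}},\Big\|\sum_{s\le t}H_s^\top H_s\Big\|_{\mathrm{op}}\Big\}\le v
\]
is at most $(p+q)e^{-h^2/(2v)}$.
\end{lemma}

This is the tail bound for adapted sequences in \cite{tropp11}, applied to the Hermitian dilations. It uses $\E e^{\xi A}=e^{A^2/2}$ for symmetric $A$.

\begin{lemma}\label{lem:rank}
Let $X'$ be a block of an arm in any orthonormal bases, or the transpose of such a block. If $Z$ has rank at most $r$, then $\fn{X'Z}\le\omega\sqrt r\opn Z$ and $|\inp{X'}Z|\le\omega r\opn Z$.
\end{lemma}

\begin{proof}
We have $\sigma_i(X')\le\sigma_i(X)$. So $\fn{X'\Pi}^2\le\sum_{i\le r}\sigma_i(X)^2\le r\omega^2$ for every orthogonal projection $\Pi$ of rank at most $r$. Take $\Pi$ onto the column space of $Z$ for the first claim. For the second, take $\Pi$ onto its row space and use $\fn Z\le\sqrt r\opn Z$.
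\end{proof}

\section{Proof of Theorem \ref{thm:complete}}\label{app:complete}

Put $s=\sqrt{M/m}$. By the choice of $m$,
\begin{equation}\label{eq:s}
P^{-O(1)}n^{-1/4}\le s\le P^{O(1)}n^{-1/4},\qquad
\frac{\omega\sqrt{dr}\,s^2}D\le\frac{\omega MS}{D\sqrt{Gn}}\le\sqrt{\frac Gn}.
\end{equation}
The exponents written as $O(1)$ do not depend on $C_0$. Since $n\ge P^{C_0}$, each quantity of the form $P^{O(1)}n^{-1/4}$ below is as small as we need once $C_0$ is large. We apply Lemma~\ref{lem:subg} with $x=C\iota$ at most $O(T)$ times, so the total failure probability is at most $\delta/T^2$.

\subsection{Expansion of a pilot}

\begin{lemma}\label{lem:pilot}
Each pilot of the epoch has the form $\Theta^*+E+F$. Here $E$ is $Cs$-sub-Gaussian given everything that precedes the pulls of the pilot. With high probability, $\fn F\le s$ and $\fn{E+F}\le P^{O(1)}n^{-1/4}$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the error of the pilot. Put $\Gamma=\sum_iX'_i\otimes X'_i$ and $H=\sum_i\mu'(\inp{X'_i}{\Theta^*})X'_i\otimes X'_i$, so that $H\succeq c_\mu\Gamma\succeq c_\mu I/(2s^2)$. For any real numbers $\nu_i$,
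\begin{equation}\label{eq:proj}
\Big\|\sum_i\nu_iX'_i\Big\|_{\Gamma^{-1}}\le\norm\nu_2 .
\end{equation}
The arms are fixed before they are pulled, so $\Gamma^{-1/2}\sum_i\eta_iX'_i$ is $\sigma_0$-sub-Gaussian. Taking the inner product of \eqref{eq:pilot} with $\Delta$ gives
\[
c_\mu\norm\Delta_\Gamma\le\Big\|\sum_i(\eta_i+\zeta_i)X'_i\Big\|_{\Gamma^{-1}}\le C\sqrt{d^2+\iota}+\epsilon\sqrt m .
\]
Since $\epsilon\le\sqrt{G/n}$, this yields $\fn\Delta\le P^{O(1)}n^{-1/4}$.

Now expand \eqref{eq:pilot} around $\Theta^*$. We get $H\Delta=\sum_i(\eta_i+\nu_i)X'_i$, where $|\nu_i|\le\epsilon+C\inp{X'_i}\Delta^2\le P^{O(1)}n^{-1/2}$. Let $E=H^{-1}\sum_i\eta_iX'_i$ and $F=\Delta-E$. The matrix $E$ is $Cs$-sub-Gaussian because $H^{-1}\Gamma H^{-1}\preceq H^{-1}/c_\mu$. By \eqref{eq:proj}, $\fn F\le C\sqrt M\max_i|\nu_i|\le P^{O(1)}n^{-1/2}\le s$.
\end{proof}

\subsection{The completed block}

Lemma~\ref{lem:pilot} gives the first claim of the theorem. With Lemma~\ref{lem:subg}, it also shows that all three pilots are within $e=Cs\sqrt{d\iota}\le D/4$ of $\Theta^*$ in operator norm.

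Write $\widehat A=\Theta^{(1)}_{11}$ and $A=\Theta^*_{11}$. The off-diagonal blocks of $\Theta^{(1)}$ vanish. Hence $\Theta^*_{12}$, $\Theta^*_{21}$ and $\widehat A-A$ have operator norm at most $e$, and $\opn{\Theta^{(2)}_{12}}\le2e$. By Weyl's inequality, $\sigma_r(\widehat A)\ge D-e$ and $\sigma_r(A)\ge D-2e\ge D/2$. Since $\Theta^*$ has rank $r$, it follows that $\Theta^*_{22}=\Theta^*_{21}A^{-1}\Theta^*_{12}$. Thus $\widehat N-\Theta^*_{22}=N_1+N_2+N_3$, where
\begin{gather*}
N_1=(\Theta^{(3)}-\Theta^*)_{21}\,\widehat A^{-1}\Theta^{(2)}_{12},\qquad
N_2=\Theta^*_{21}\widehat A^{-1}(\Theta^{(2)}-\Theta^*)_{12},\\
N_3=\Theta^*_{21}(\widehat A^{-1}-A^{-1})\Theta^*_{12}.
\end{gather*}
Each $N_i$ has rank at most $r$ and operator norm at most $Ce^2/D$. By Lemma~\ref{lem:rank}, the left side of \eqref{eq:sup} is at most $C\omega rd\iota s^2/D$. Together with \eqref{eq:s}, this proves \eqref{eq:sup}.

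Next fix an arm $X_t$ of Stage 2, and let $K=(X_t)_{22}(\widehat A^{-1}\Theta^{(2)}_{12})^\top$. Then
\[
\inp{(X_t)_{22}}{N_1}=\inp K{(\Theta^{(3)}-\Theta^*)_{21}},\qquad \fn K\le C\omega\sqrt r\,e/D,
\]
again by Lemma~\ref{lem:rank}. The matrix $K$ is determined before the third pilot is pulled. So Lemmas~\ref{lem:subg} and~\ref{lem:pilot} and Eqn.~\eqref{eq:s} give
\[
|\inp{(X_t)_{22}}{N_1}|\le Cs\sqrt\iota\,\fn K\le C\iota\,\omega\sqrt{dr}\,s^2/D\le C\iota\sqrt{G/n}.
\]
The same bound holds for $N_2$, because $(\Theta^*_{21}\widehat A^{-1})^\top(X_t)_{22}$ is determined before the second pilot is pulled. Finally,
\[
|\inp{(X_t)_{22}}{N_3}|\le C\omega re^3/D^2\le P^{O(1)}n^{-3/4}\le\sqrt{G/n}.
\]
This proves \eqref{eq:played}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Call epoch $j$ \emph{valid} if $\epsilon\le\sqrt{G/n_j}$. The valid epochs form an initial segment, which contains the first epoch because $\epsilon\le P^{-C}$. At most $\log_2T$ epochs start, and each has $n_j\le2T$ and $\ell_j\le4n_j$.

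We work on the following event, which has probability at least $1-\delta$.
\begin{itemize}
\item In every completed valid epoch, the conclusions of Theorem~\ref{thm:complete} hold.
\item In every completed valid epoch, $\norm{\sum_t\eta_t\phi_t}_{\Gamma_n^{-1}}\le C\sqrt{k+\iota}$. Lemma~\ref{lem:subg} applies here because all the arms of Stage 2 are determined when that stage begins.
\item In every epoch $j$, all partial sums of the noise are at most $B_j/2$ in absolute value. This follows from the Azuma--Hoeffding inequality when $C_2$ is large.
\end{itemize}

\subsection{Estimation in a valid epoch}

Let $\theta^*=\phi(\Theta^*)$. By \eqref{eq:played},
\[
y_t=\mu\big(\phi_t^\top\theta^*+\inp{(X_t)_{22}}{\widehat N}\big)+\eta_t+\nu_t,\qquad|\nu_t|\le C\iota\sqrt{G/n}.
\]
Take the inner product of \eqref{eq:fit} with $\hat\theta-\theta^*$ and use the analogue of \eqref{eq:proj}. This gives
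\[
c_\mu\norm{\hat\theta-\theta^*}_{\Gamma_n}\le\Big\|\sum_t\eta_t\phi_t\Big\|_{\Gamma_n^{-1}}+\norm\nu_2+c_\mu\sqrt{\lambda_0}\,\fn{\Theta^{(1)}-\Theta^*}\le C\iota\sqrt G .
\]
Choose $C_1$ so that $\norm{\hat\theta-\theta^*}_{\Gamma_n}\le b$. With \eqref{eq:sup}, every arm then satisfies
\begin{equation}\label{eq:conf}
|\inp X{\widehat\Theta_j-\Theta^*}|\le b\norm{\phi(X)}_{\Gamma_n^{-1}}+C\iota\sqrt{drG/n}.
\end{equation}

\subsection{Regret in a valid epoch}

Let $\Delta_X=\max_{X'\in\X}\inp{X'-X}{\Theta^*}$. We show by induction that
\begin{equation}\label{eq:inv}
|\inp X{\widehat\Theta_j-\Theta^*}|\le\Delta_X/8+w_j\quad\text{for all }X\in\X,
\end{equation}
where $w_0=S$ and $w_j=w_{j-1}/8+C\iota^{3/2}\sqrt{drG/n_j}$. The case $j=0$ is Assumption~\ref{as:bound}.

Assume \eqref{eq:inv} for $j-1$, and let $\widehat\Delta_X$ be the gap of $X$ under $\widehat\Theta_{j-1}$. Comparing $X$ with the true best arm and with the estimated best arm gives
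\begin{equation}\label{eq:gaps}
\tfrac78\Delta_X-2w_{j-1}\le\widehat\Delta_X\le\tfrac98\Delta_X+2w_{j-1}.
\end{equation}
Put $u_t=\norm{\phi_t}_{\Gamma_{t-1}^{-1}}$. Since $\norm{\phi_t}_2^2\le\lambda_0$, the elliptical potential lemma \cite[Lemma 11]{aps} gives $\sum_tu_t^2\le2k\log(1+n)$. Hence the average $\bar u$ of the $u_t$ is at most $C\sqrt{dr\iota/n}$.

By the choice of $X_t$ and since $\Gamma_{t-1}\preceq\Gamma_n$, for all $X$ and $t$,
\[
16b\norm{\phi(X)}_{\Gamma_n^{-1}}-\widehat\Delta_X\le16bu_t-\widehat\Delta_{X_t}.
\]
Averaging over $t$ gives $b\norm{\phi(X)}_{\Gamma_n^{-1}}\le\widehat\Delta_X/16+b\bar u$. With \eqref{eq:conf} and \eqref{eq:gaps}, this proves \eqref{eq:inv} for $j$.

Taking instead an arm with $\widehat\Delta_X=0$ gives $\widehat\Delta_{X_t}\le16bu_t$. By \eqref{eq:gaps}, Stage 2 has regret at most $Cn(b\bar u+w_{j-1})$. This bound uses only \eqref{eq:inv} for $j-1$, so it also covers an unfinished epoch. The three pilots cost at most $6k_\mu Sm$. The recursion gives $w_j\le8^{-j}S+C\iota^{3/2}\sqrt{drG/n_j}$. Therefore, for $C_2$ large, a valid epoch has regret at most $B_j$.

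Since $T\ge P^C$, the sum of $B_j$ over all the epochs that start is at most $C\iota^{3/2}\sqrt{drGT}$.

\subsection{The safeguard}

Let $\bar\mu_j$ be the average of $\mu(\inp{X_t}{\Theta^*})$ over a completed epoch $j$. The bound on the noise gives $L_j\le\bar\mu_j+\epsilon$. In a valid epoch we also have $\epsilon\ell_j\le4\sqrt{Gn_j}\le B_j/2$, and therefore
\[
\mu^*-3B_j/\ell_j\le L_j\le\mu^* .
\]
So in a valid epoch the running sum is at most $\sum_t(\mu^*-y_t)\le2B_j$, and the safeguard does not fire. If every epoch that starts is valid, the proof is complete.

Otherwise let $J$ be the last valid epoch. Then $n_J>G/(2\epsilon^2)\ge(Sn_0)^2$, and so
\[
\gamma:=3B_J/\ell_J\le C\iota^{3/2}\sqrt{drG/n_J}\le C\iota^{3/2}\epsilon\sqrt{dr}.
\]
In each later epoch $j$ we have $\max_{i<j}L_i\ge\mu^*-\gamma$. If the first $\ell$ rounds of that epoch pass the test, their regret is at most $\ell(\gamma+\epsilon)+3B_j$. The round in which the test fires costs at most $2k_\mu S\le B_j$.

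After that round the agent repeats an epoch $i$ with $\bar\mu_i\ge L_i-\epsilon\ge\mu^*-\gamma-\epsilon$. This costs at most $2T(\gamma+\epsilon)$, including an unfinished cycle. Adding the contributions gives $\Reg_T\le C\sum_jB_j+3T(\gamma+\epsilon)$. \qed

\section{The Hard Instances}\label{app:instance}

Assume \eqref{eq:range} and fix a target $R\in(0,R_*]$. Put
\begin{gather*}
q=\lfloor r/2\rfloor,\qquad p=d-r,\qquad \rho=\sqrt{d/M}\le\omega/8,\qquad D_1=\frac S{4\omega(r-q)}\ge D,\\
g=\frac RT,\qquad \lambda=\frac g{pq},\qquad \alpha^2=\frac{\lambda D}\omega,\qquad m=\Big\lfloor\frac RS\Big\rfloor,\qquad \tau=12\frac{R^2}{R_*^2}.
\end{gather*}
From $p\ge d/2$, $q\ge r/3$ and $T\ge P^C$ we get
\begin{equation}\label{eq:par}
m\alpha^2\rho^2\le\tau p,\qquad 4p\alpha^2\le D^2,\qquad g\le S,\qquad mg^2\le10^{-4}.
\end{equation}

\paragraph{Parameter.} Split rows and columns into blocks of sizes $r-q$, $q$ and $p$. Let $U,V\in\R^{p\times q}$ be independent standard Gaussian matrices, and set
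\[
\Theta^*=\begin{pmatrix}D_1I&0&0\\0&DI&\alpha V^\top\\0&\alpha U&\alpha^2UV^\top/D\end{pmatrix}.
\]
The last two block rows and columns form the product $D\binom I{\alpha U/D}\binom I{\alpha V/D}^\top$. So $\Theta^*$ has rank $r$ and $\sigma_r(\Theta^*)\ge D$.

Let $\mathcal G$ be the event that all singular values of $U$ and $V$ lie in $[\sqrt p/2,2\sqrt p]$. It has probability at least $0.99$. On $\mathcal G$, the $q$ nonzero singular values of $UV^\top$ lie in $[p/4,4p]$, and $\nun{\Theta^*}\le S/(4\omega)+2qD\le S/(2\omega)$.

\paragraph{Arms.} The \emph{exploration arms} are
\[
\mathcal E=\{X:\ \opn X\le\omega/8,\ \fn X\le\rho\sqrt d,\ \opn{X_{23}}\le\rho,\ \opn{X_{32}}\le\rho\}.
\]
Let $\mathcal D$ be the law of $\rho O$ for a Haar orthogonal matrix $O$. It is supported in $\mathcal E$ and satisfies Assumption~\ref{as:explore}. The other arms have the form
\[
X(Z)=\omega\,(I_{r-q}\oplus0_{q\times q}\oplus Z),\qquad Z\in\mathcal Z=\{Z\in\R^{p\times p}:\opn Z\le1,\ \fn Z\le\sqrt q\}.
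\]
The mean reward of $X(Z)$ is $S/4+\lambda\inp Z{UV^\top}$. Both arm sets used below contain $\mathcal E$ and $X(0)$. On $\mathcal G$, Assumption~\ref{as:bound} holds, and each pull in $\mathcal E$ has regret at least $S/8$.

\begin{remark}
Take $\omega=r^{-1/2}$, $S=1$, $D=\omega/16$ and $M=64d^2$. Then the arms, and on $\mathcal G$ the parameter, have Frobenius norm at most one, and $\Xi=1024d/r$. The set $\mathcal E$ also contains the cube of half-width $(rM)^{-1/2}$. This cube carries a product of $\cos^2$ densities whose scores have second moment $\pi^2rM$. So for bounded $r$ these instances also meet the score assumption of \cite{kang}, with a bound of order $d^2$.
\end{remark}

Call an algorithm \emph{capped} if it makes at most $m$ pulls in $\mathcal E$. In the \emph{reduced model}, the term $\alpha^2\inp{X_{33}}{UV^\top}/D$ is omitted from the observations of arms in $\mathcal E$. The definition of regret is unchanged.

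\begin{lemma}\label{lem:reduce}
Fix a rule for the perturbations and, if there is an oracle, for its answers. Suppose that for every capped algorithm, the event $\mathcal G\cap\{\Reg_T\ge R/128\}$ has probability at least $3/4$ in the reduced model. Then every algorithm has expected regret at least $R/200$ in the true model, for some $(U,V)\in\mathcal G$.
\end{lemma}

\begin{proof}
Cap a given algorithm by switching to $X(0)$ forever when it requests its $(m+1)$-st pull in $\mathcal E$. On $\mathcal G$, the omitted term is at most $(\lambda/8)\nun{UV^\top}\le g/2$ in absolute value. So for fixed $(U,V)\in\mathcal G$, the two laws of the capped history have KL divergence at most $mg^2/8$. By Pinsker's inequality and \eqref{eq:par}, the event has probability at least $0.7$ in the true model.

The original algorithm either agrees with the capped one or makes more than $R/S$ pulls in $\mathcal E$. In the second case its regret is at least $R/8$ on $\mathcal G$. Averaging over $(U,V)\in\mathcal G$ finishes the proof.
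\end{proof}

From now on $\mathcal F_t$ denotes the history up to round $t$, together with the algorithm's random seed.

\section{Proof of Theorem \ref{thm:robust} and Corollary \ref{cor:robust}}\label{app:robust}

\subsection{Proof of Theorem \ref{thm:robust}}

Let $\X=\mathcal E\cup\{X(Z):Z\in\mathcal Z\}$. Let $R$ be $c_1$ times the minimum in the theorem, for a small constant $c_1$. Fix a capped algorithm.

\paragraph{An ideal experiment.} In the reduced model, a pull in $\mathcal E$ reveals
\[
\alpha\inp{X_{32}}U+\alpha\inp{X_{23}^\top}V+\eta_t .
\]
These linear observations define a Gaussian posterior for $(U,V)$, with mean $(\bar U_t,\bar V_t)$ and covariance at most $I$. When $X_t=X(Z_t)$, let $\pi_t$ be the mean of $\inp{Z_t}{UV^\top}$ under this posterior after round $t-1$. It is a function of the observed history and $Z_t$.

In the \emph{ideal experiment}, the pull of $X(Z_t)$ returns $S/4+\lambda\pi_t+\eta_t$. Such pulls carry no information, so the Gaussian above is the exact posterior. We now work in this experiment.

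The posterior mean is a martingale. Each pull in $\mathcal E$ adds at most $\alpha^2(\fn{X_{32}}^2+\fn{X_{23}}^2)\le2\alpha^2\rho^2q$ to its expected squared norm. By \eqref{eq:par} and Doob's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:doob}
\fn{\bar U_t}^2+\fn{\bar V_t}^2\le200\tau pq\quad\text{for all }t.
\end{equation}
Fix $t$, abbreviate $\bar U=\bar U_{t-1}$ and $\bar V=\bar V_{t-1}$, and put $W=U-\bar U$ and $W'=V-\bar V$. Then
\[
\inp{Z_t}{UV^\top}=\inp{Z_t}{\bar U\bar V^\top}+\inp{Z_t\bar V}W+\inp{Z_t^\top\bar U}{W'}+\inp{Z_t}{WW'^\top}.
\]
The last term is a quadratic form in $(W,W')$ whose matrix has Frobenius norm at most $\sqrt q\fn{Z_t}\le q$. Apply Lemma~\ref{lem:gauss} given $\mathcal F_{t-1}$, and use $\opn{Z_t}\le1$. Outside a further event of probability $0.01$, \eqref{eq:doob} implies that for all $t$,
\begin{equation}\label{eq:dev}
|\inp{Z_t}{UV^\top}-\pi_t|\le C\big(\sqrt{\tau pq\log T}+q\log T\big).
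\end{equation}

\paragraph{Its regret is large.} For unit vectors $x$ and $y$, the conditional mean of $x^\top WW'^\top y$ is at most $q$ by Cauchy--Schwarz. Hence, under \eqref{eq:doob},
\[
\pi_t\le\fn{\bar U}\fn{\bar V}+q\nun{Z_t}\le100\tau pq+q\sqrt{pq}.
\]
For small $c_0$ and $c_1$, this and \eqref{eq:dev} give $\inp{Z_t}{UV^\top}\le pq/8$. On $\mathcal G$, the polar factor $Z\in\mathcal Z$ of $UV^\top$ has $\inp Z{UV^\top}\ge pq/4$. So on $\mathcal G$, under \eqref{eq:doob} and \eqref{eq:dev}, every round has regret at least $g/8$. This event has probability at least $0.97$.

\paragraph{The adversary can implement it.} On $\mathcal E$ let $\zeta_t=0$. On $X(Z_t)$ let $\zeta_t$ be $\lambda(\pi_t-\inp{Z_t}{UV^\top})$, clipped to $[-\epsilon,\epsilon]$. Under \eqref{eq:dev}, the unclipped value has magnitude at most
\[
C\frac RT\left(\frac R{R_*}\sqrt{\frac{\log T}{dr}}+\frac{\log T}d\right)\le C(c_1^2+c_1)\epsilon\le\epsilon .
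\]
Couple the reduced model and the ideal experiment through the same $U$, $V$, seed and noise. They have the same history whenever \eqref{eq:dev} holds in the ideal experiment. Lemma~\ref{lem:reduce} now gives $\mathfrak R(T,\epsilon)\ge R/200$. \qed

\subsection{Proof of Corollary \ref{cor:robust}}

Let $c'\le1$ be the constant in Theorem~\ref{thm:robust}. Choose $\epsilon\le\epsilon_*$ so that
\[
x:=\epsilon\sqrt{dr}\,T=\frac{c'^2R_*}{4L^2\log T}.
\]
If $L\le c'\sqrt{d/r}/(2\log T)$, then each of the three terms in that theorem, multiplied by $c'$, is at least $2Lx$. Hence $R_0+Lx\ge2Lx$, so $R_0\ge Lx$. \qed

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

For a large constant $C'$ and a small constant $c_1$, set
\[
\beta=\max\Big\{\frac{\Xi^{-1/3}}{512},\ \frac{C'(r+\log(QT))}d\Big\},\qquad
h=\sqrt{\beta p},\qquad R=\frac{c_1dr}\beta\sqrt{\frac T{\log d}}.
\]
Condition \eqref{eq:range} implies $\Xi\ge1$, so $\beta\le1/512$ when $c_0$ is small. Since $\beta^3\Xi\ge512^{-3}$,
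\begin{equation}\label{eq:small}
\tau\le\frac{Cc_1^2\beta}{\log d},\qquad T\lambda^2\beta^2\le\frac{36c_1^2}{\log d}.
\end{equation}
In particular $R\le R_*$, so the construction of Appendix~\ref{app:instance} applies. Let
\[
\X_0=\mathcal E\cup\{X(\beta Z):Z\in\mathcal Z\},\qquad
\X=\X_0\cup\{X(Z^*)\},\qquad Z^*=\frac{UV^\top}{4p}.
\]
On $\mathcal G$ we have $Z^*\in\mathcal Z$ and $\lambda\inp{Z^*}{UV^\top}\ge g/64$, while $\lambda\inp{\beta Z}{UV^\top}\le4\beta g\le g/128$. So each pull in $\X_0$ has regret at least $g/128$.

The oracle returns a fixed maximizer over $\X_0$ unless $X(Z^*)$ is strictly better. Run a capped algorithm in the reduced model with the oracle for $\X_0$. We show that, with probability at least $0.9$, the arm $X(Z^*)$ is not strictly better for any query. On that event the run coincides with the run on $\X$ and uses only arms in $\X_0$. The theorem then follows from Lemma~\ref{lem:reduce}.

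\subsection{The conditional means stay small}

Given $V$, each observation equals a known number plus $\inp{a_t}U+\eta_t$. Here $a_t=\alpha(X_t)_{32}$ on $\mathcal E$, and $a_t=\lambda\beta Z_tV$ on $X(\beta Z_t)$. So given $(V,\mathcal F_t)$, the matrix $U$ is Gaussian with some mean $\bar U_t$ and covariance
\[
\Sigma_t=\Big(I+\sum_{s\le t}a_s\otimes a_s\Big)^{-1}\preceq I .
\]
Define $\bar V_t=\E[V\mid U,\mathcal F_t]$ symmetrically.

By the Gaussian update formula, $\bar U_t=\sum_{s\le t}\xi_sH_s$ as in Lemma~\ref{lem:mart}, for the filtration generated by $V$ and $\mathcal F_t$. Moreover,
\[
\sum_{s\le t}H_s\otimes H_s=I-\Sigma_t\preceq\sum_{s\le t}a_s\otimes a_s .
\]
Partial traces preserve this order. So $\sum H_sH_s^\top\preceq\sum a_sa_s^\top$ and $\sum H_s^\top H_s\preceq\sum a_s^\top a_s$. Both sums therefore have operator norm at most $v_t:=\sum_{s\le t}\opn{a_s}^2$.

Let $v=\tau p+4T\lambda^2\beta^2h^2$. By \eqref{eq:small}, $v\le h^2/(2\log(100d))$ for small $c_1$. Each of the following statements holds with probability at least $0.99$, and so does its counterpart with $U$ and $V$ exchanged.
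\begin{itemize}
\item[(a)] For every $t$ with $v_t\le v$, we have $\opn{\bar U_t}<h$.
\item[(b)] For every pull $X(\beta Z_t)$, we have $\opn{Z_t(V-\bar V_{t-1})}\le h$.
\end{itemize}
Statement (a) is Lemma~\ref{lem:mart}. Statement (b) is Lemma~\ref{lem:gauss} applied given $(U,\mathcal F_{t-1})$, because $\fn{Z_t}\le\sqrt q$, $\opn{Z_t}\le1$ and $h^2\ge C'(r+\log(QT))/2$.

Assume all four statements. If $\opn{\bar V_s}<h$ for all $s<t$, then (b) gives $\opn{Z_sV}\le2h$ for all $s\le t$. Hence $v_t\le m\alpha^2\rho^2+4T\lambda^2\beta^2h^2\le v$, and (a) gives $\opn{\bar U_t}<h$. The same argument applies with $U$ and $V$ exchanged. By induction,
\begin{equation}\label{eq:means}
\opn{\bar U_t}<h\quad\text{and}\quad\opn{\bar V_t}<h\qquad\text{for all }t\le T.
\end{equation}

\subsection{No query exposes the best arm}

Consider a query made after round $t$, and let $Y$ be its $(3,3)$ block. The set $\mathcal Z$ is an intersection of two norm balls. By duality there is an $\mathcal F_t$-measurable decomposition $Y=Y_1+Y_2$ with
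\[
\nun{Y_1}+\sqrt q\fn{Y_2}=\max_{Z\in\mathcal Z}\inp YZ .
\]
Apply Lemma~\ref{lem:gauss} to $U-\bar U_t$ given $(V,\mathcal F_t)$, and to $V-\bar V_t$ given $(U,\mathcal F_t)$. Take a union bound over rounds, queries and the singular vector pairs $(x,y)$ of $Y_1$. For large $C'$, with probability at least $0.99$,
\begin{gather*}
\norm{(U-\bar U_t)^\top x}_2\le h,\qquad \norm{(V-\bar V_t)^\top y}_2\le h,\\
\fn{Y_2(V-\bar V_t)}\le h\fn{Y_2},\qquad |\inp{Y_2V}{U-\bar U_t}|\le h\fn{Y_2V}.
\end{gather*}
With \eqref{eq:means}, the first line gives $\inp{Y_1}{UV^\top}\le4h^2\nun{Y_1}$. The second line gives $\fn{Y_2V}\le2h\fn{Y_2}$, and then
\[
\inp{Y_2}{UV^\top}\le(\fn{\bar U_t}+h)\fn{Y_2V}\le4h^2\sqrt q\fn{Y_2}.
\]
Consequently,
\[
\inp Y{Z^*}\le\frac{h^2}p\max_{Z\in\mathcal Z}\inp YZ=\max_{Z\in\mathcal Z}\inp Y{\beta Z}.
\]
So some arm of $\X_0$ is at least as good as $X(Z^*)$ for this query. The total failure probability is at most $0.05$. \qed

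\section{Proof of Proposition \ref{prop:basic}}\label{app:basic}

We prove the two terms separately. Split rows and columns into blocks of sizes $r$ and $p=d-r$, and let
\[
\Theta^*=\begin{pmatrix}DI_r&0\\ \alpha U&0\end{pmatrix},\qquad U\in\R^{p\times r}.
\]
When $\alpha\opn U\le D$, the nonzero singular values lie in $[D,2D]$. Assumption~\ref{as:bound} then holds for arms of operator norm at most $\omega$. Both arm sets below contain the operator-norm ball of radius $\omega/8$, so they satisfy Assumption~\ref{as:explore}.

\paragraph{First term.} Let $\X=\{X:\opn X\le\omega\}$ and $\zeta_t=0$, and let $U$ be a uniform sign matrix. Put $z=\omega\alpha/D$, and choose $\alpha$ so that $\alpha z=1/(4\sqrt T)$. An optimal arm $X^*$ is $\omega$ times the polar factor of $\Theta^*$. It satisfies $X^*_{21}=zU(I+\alpha^2U^\top U/D^2)^{-1/2}$, so $\fn{X^*_{21}-zU}^2\le z^2pr/100$ for $T\ge P^C$.

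For a singular vector pair $(x,y)$ of $\Theta^*$ we have $\norm{Xy-\omega x}_2^2\le2\omega(\omega-x^\top Xy)$. Summing over the pairs shows that the gap of $X$ is at least $\frac D{2\omega}\fn{X_{21}-X^*_{21}}^2$.

Suppose the Bayes regret were at most $pr\sqrt T/800$. Then
\[
\frac1T\sum_t\E\fn{(X_t)_{21}-zU}^2\le z^2pr/25 .
\]
So the signs of $\sum_t(X_t)_{21}$ recover $U$ with an expected error fraction of at most $1/25$. Also $\sum_t\E\fn{(X_t)_{21}}^2\le2Tz^2pr$. Hence flipping one entry of $U$ changes the law of the history by an average KL divergence of at most $4T\alpha^2z^2=1/4$. By Pinsker's inequality and Assouad's lemma, the error fraction is at least $(1-8^{-1/2})/2>1/25$, a contradiction.

\paragraph{Second term.} Let $U$ be standard Gaussian and $\alpha=\epsilon/(2\omega\sqrt{r\log T})$. The arm set consists of the operator-norm ball of radius $\omega/8$ and the matrices $\frac\omega2\left(\begin{smallmatrix}I_r&0\\Z&0\end{smallmatrix}\right)$ with $\opn Z\le1$. The adversary uses $\zeta_t=-\alpha\inp{(X_t)_{21}}U$, clipped to $[-\epsilon,\epsilon]$.

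Without clipping, the pulled arms are independent of $U$. So with probability at least $1-2/T$ no clipping occurs, and every pulled arm has mean reward at most $\omega rD/2+\epsilon$. With probability at least $0.99$, the singular values of $U$ lie in $[\sqrt p/2,2\sqrt p]$. In that case the instance is admissible, and the best mean reward is at least
\[
\frac{\omega rD}2+\frac{\omega\alpha r\sqrt p}4=\frac{\omega rD}2+\frac\epsilon8\sqrt{\frac{pr}{\log T}} .
\]
Since $\log T\le c_0d$, some admissible instance has expected regret at least $c\epsilon T\sqrt{dr/\log T}$. \qed

\end{document}
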